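# Catastrophic Forgetting in LoRA on Long Prompts: A Sharp $n^{-1/2}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-attention model of Koubbi, Hernandez and Boussard, a spectral gap protects the limiting token cluster against small low-rank adapters (LoRA), whatever the number $n$ of tokens. Their guarantee assumes that the adapter is symmetric and that all tokens start in one hemisphere. We show that stability survives the removal of either assumption and fails when both are removed. For uniformly random tokens, any value matrix satisfying their spectral assumption, and sufficiently high temperature, we prove a phase transition at adapter norm $n^{-1/2}$. Below this scale nothing is forgotten. Above it, a rank-one adapter that changes neither the spectrum nor the leading eigenvector makes the final cluster asymptotically *independent* of the pretrained one. We also obtain the limiting probability of forgetting throughout the critical window.

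## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a Transformer by adding low-rank matrices to its attention weights. One hopes that a small update preserves the behavior of the pretrained model. We ask how small it has to be when the prompt is long.

**Mean-field modeling.** Following Sander et al. (2022) and Geshkovski et al. (2025), we treat tokens as interacting particles on a sphere, with depth as time. Koubbi, Hernandez and Boussard (2026), henceforth KHB, measure forgetting by the Wasserstein distance between the token distributions of the base and adapted models. They find phase transitions in the adapter norm and in the depth.

Their guarantee at infinite depth is Proposition 3.3. Suppose the query–key matrix $A$ equals the value matrix $V\succeq0$, the update $\Delta A=\Delta V$ is small and symmetric, and all tokens start in the open hemisphere around the leading eigenvector $u_1$. Then the final cluster moves by $O(\|\Delta V\|/\mathrm{gap})$, independently of $n$.

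**LoRA modeling.** We use the tied adapters of KHB. However, LoRA updates are rarely symmetric, and a long random prompt does not lie in a hemisphere. We therefore allow general adapters and draw the tokens independently and uniformly. The network must now choose between two final clusters, $u_1$ and $-u_1$, and an adapter can change that choice.

**Contributions.**

- **A phase transition in prompt length.** We prove an asymptotic formula for the selected cluster (Theorem 4.1). For almost every adapter direction, the probability of changing it rises from $0$ to $1/2$ as the norm crosses $n^{-1/2}$, with a Gaussian profile.
- **A limit on stability bounds.** No bound that vanishes with the adapter norm can be uniform in both depth and prompt length, even on average over prompts (Corollary 4.2).
- **What can be kept.** Symmetric tied adapters and adapters orthogonal to $u_1$ remain harmless on long prompts (Proposition 3.1). For symmetric adapters of norm $\varepsilon$, the linear rate of KHB degrades to $\sqrt\varepsilon$ at best (Proposition 3.2).

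### Related Work

**LoRA and forgetting.** KHB is the closest work. Marchetta et al. (2026) study forgetting during training in a teacher–student model. Xie and Alanwar (2026) give a spectral threshold for the appearance of new singular directions. Our adapters can be far too small to create such directions. Wang et al. (2023) propose orthogonality constraints to reduce forgetting.

**Mean-field Transformers.** Altafini (2025) studies the local stability of consensus and antipodal equilibria. The condition $\lambda_2>\lambda_1\tanh a_1$ below comes from a linearization of this kind, and we claim no novelty for it. At bounded depth, Chen et al. (2026) prove propagation of chaos, and Srakar (2026) proves a central limit theorem in the tradition of Braun and Hepp (1977). For $V=I$, Bruno et al. (2025) follow $n^{-1/2}$ fluctuations up to logarithmic depth as they escape from the uniform measure. We follow them through two successive saddles to the final cluster and compare their effect with that of an adapter. To our knowledge, the resulting threshold is new.

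**Dynamical systems.** Our coefficients are integrals of the type introduced by Melnikov (1963). Bakhtin (2011) studies how small noise selects a path through a finite-dimensional heteroclinic network. Here the dimension grows with $n$, and some tokens linger near repelling sets for a long time.

## 2. Setup: Mean-Field Self-Attention

**Notation.** Fix $d\ge2$. Let $\mathbb S=\mathbb S^{d-1}$, let $\mu_0$ be its uniform probability measure, and put $\mathsf P_x=I-xx^\top$. Coordinates and matrix entries refer to an orthonormal basis $u_1,\dots,u_d$. We write $\langle f,\mu\rangle=\int f\,d\mu$, and $W_1$ for the Wasserstein distance with Euclidean cost. The reflection $x_1\mapsto-x_1$ is denoted by $R$.

**Self-attention dynamics.** For weights $\theta=(A,V)$, put
$$b_\theta[\mu](x)=\mathsf P_xV\,\mathrm{Att}(x),\qquad \mathrm{Att}(x)=\frac{\int e^{\langle Ax,y\rangle}y\,\mu(dy)}{\int e^{\langle Ax,y\rangle}\mu(dy)}.$$
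The Post-LayerNorm dynamics are
$$\dot X_i=b_\theta[\mu^n_t](X_i),\qquad \mu_t^n=\frac1n\sum_{i=1}^n\delta_{X_i(t)}.$$
Unless stated otherwise, the prompt $X_1(0),\dots,X_n(0)$ is i.i.d. with law $\mu_0$.

An adapter is a pair $\Delta=(\Delta A,\Delta V)$. We write $\widetilde\mu_t^n$ for the solution with weights $\theta+\Delta$ and the same prompt. The part of $\Delta$ that couples $u_1$ with $u_1^\perp$ is $\Delta^o=\frac12(\Delta-R\Delta R)$, where conjugation acts on both matrices.

The following assumption is in force throughout.

**Assumption 2.1.** We have $V=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\lambda_2>\lambda_3\ge\dots\ge\lambda_d\ge0$, where $\lambda_3:=0$ if $d=2$. The matrix $A=\mathrm{diag}(a_1,\dots,a_d)$ has one of two forms:

1. $A=\beta V$, with $0<\beta\le\beta_0(V)$ for a sufficiently small constant $\beta_0(V)$;
2. $A=a_1u_1u_1^\top$, with arbitrary $a_1>0$.

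Put $\mathrm{gap}=\lambda_1-\lambda_2$ and $c=\lambda_1\tanh a_1$. In case 1 we take $\beta_0$ small enough that $\lambda_2>c$. Multiplying the value matrix by $\beta$ only rescales depth. Thus case 1 is the setting $A=V$ of KHB for weights of small norm, with arbitrary eigenvalue ratios.

**Continuity equation.** Let $\mu_t$ solve $\partial_t\mu_t+\mathrm{div}(b_\theta[\mu_t]\mu_t)=0$ starting from $\mu_0$, and let $\Phi_{s,t}$ be its flow.

**Lemma 2.2.** *The flow preserves the sign of $x_1$, and $\Phi_{0,t}x\to\mathrm{sign}(x_1)u_1$ whenever $x_1\ne0$. In particular, $\mu_t\to\mu_*:=\frac12(\delta_{u_1}+\delta_{-u_1})$.*

We measure forgetting by
$$\mathcal F_n=\sup_{t\ge\ell\log n}W_1(\mu_t^n,\widetilde\mu_t^n)\in[0,2],$$
where $\ell\ge1$ is a sufficiently large constant depending only on $\theta$.

## 3. Stability Under Perturbations

We first list situations in which long prompts cause no harm.

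**Proposition 3.1.** *Let $\Delta_n\to0$, arbitrarily slowly. Then $\mathcal F_n\to0$ in probability in each of the following cases.*

- *(a) The random prompt is replaced by any prompt contained in a fixed cap $\{x_1\ge\gamma_0\}$, with $\gamma_0>0$.*
- *(b) $\lambda_2<c$.*
- *(c) $\lambda_2>c$ and $\Delta_n^o=0$.*
- *(d) $A=\beta V$, and $\Delta A_n=\beta\Delta V_n$ is symmetric.*

Case (a) removes the symmetry assumption of KHB, and case (d) removes their hemisphere assumption. Case (c) covers adapters projected onto $u_1^\perp$ on both sides. In case (d), the linear rate is lost.

**Proposition 3.2.** *Let $A=\beta V$, and let $O$ be the rotation by angle $\varepsilon$ in the $(u_1,u_2)$-plane. The adapter $\Delta=O\theta O^\top-\theta$ is as in (d), with rank two and norm $O(\varepsilon)$. There is $c_0>0$ such that, for all small $\varepsilon>0$,*
$$\lim_{n\to\infty}\mathbb P(\mathcal F_n>1)\ge c_0\sqrt\varepsilon .$$

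## 4. Phase Transition With Respect to Prompt Length

### 4.1. Theoretical result

Let $Z$ be a standard Gaussian variable and $S$ an independent uniform sign.

**Theorem 4.1.** *Assume $\lambda_2>c$, which is automatic when $A=\beta V$. There exist a linear form*
$$\Gamma(\Delta)=\Gamma_1\Delta V_{12}-\Gamma_2\Delta V_{21}+\Gamma_3\Delta A_{12},\qquad\Gamma_1,\Gamma_2,\Gamma_3>0,$$
*and functions $(Z_n,S_n)$ of the prompt, converging in law to $(Z,S)$, with the following property. Let $\Delta_n\to0$ satisfy*
$$\|\Delta_n^o\|=O\big(n^{-1/2}+|\Gamma(\Delta_n)|\big),\tag{1}$$
*and set*
$$Y_n=\mathrm{sign}\,Z_n,\qquad \widetilde Y_n=\mathrm{sign}\big(Z_n+\sqrt n\,\Gamma(\Delta_n)S_n\big).$$
*Then, in probability,*
$$\sup_{t\ge\ell\log n}\Big[W_1(\mu_t^n,\delta_{Y_nu_1})+W_1(\widetilde\mu_t^n,\delta_{\widetilde Y_nu_1})\Big]\longrightarrow0 .\tag{2}$$
*Consequently,*
$$\mathbb P(\mathcal F_n>1)=\tfrac12\,\mathbb P\big(|Z|\le\sqrt n\,|\Gamma(\Delta_n)|\big)+o(1).\tag{3}$$

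The form $\Gamma$ is given in (13). Take $\Delta_n=\varepsilon_nB$ with $\Gamma(B)\ne0$ and $\varepsilon_n\to0$. Then (1) holds, and there are three regimes.

- If $\varepsilon_n\ll n^{-1/2}$, the two models select the same cluster. This also holds when $\Gamma(B)=0$.
- If $\varepsilon_n\asymp n^{-1/2}$, they disagree with the probability given by (3).
- If $\varepsilon_n\gg n^{-1/2}$, the two selected clusters are asymptotically independent.

The condition $\Gamma(B)\ne0$ holds almost surely for a value adapter of any rank with independent standard Gaussian factors. It also holds for
$$\Delta V=\varepsilon\,u_1u_2^\top,\qquad \Delta A=0\ \text{ or }\ \Delta A=\beta\Delta V .$$
This update preserves every eigenvalue of $V$ and the eigenvector $u_1$. The three quantities $u_1^\top\Delta Vu_1$, $\mathsf P_{u_1}\Delta Vu_1$ and $\mathsf P_{u_1}\Delta V\mathsf P_{u_1}$ that enter the bound of KHB all vanish.

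**Corollary 4.2.** *If $\lambda_2>c$, $\Gamma(B)\ne0$ and $\Delta=\varepsilon B$, then*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \big|\mathbb P(\mathcal F_n>1)-\tfrac12\big|=0 .$$

### 4.2. Mechanism

The proof shows that the tokens follow the route
$$\mu_0\ \longrightarrow\ \tfrac12(\delta_{u_1}+\delta_{-u_1})\ \longrightarrow\ \delta_{S_nu_2}\ \longrightarrow\ \delta_{\pm u_1}.$$
The masses of the two intermediate clusters differ by a multiple of $Z_n/\sqrt n$. When $\lambda_2>c$ this pair is unstable, and a separate fluctuation $S_n$ decides on which side it merges. The merged cluster is unstable too. In the base model it falls towards the side that was heavier.

No adapter can break the symmetry $x\mapsto-x$. The merger does break it, and from then on the adapter adds a bias proportional to $\Gamma(\Delta)S_n$. When this bias exceeds the mass imbalance, the output is determined by $S_n$ instead of $Z_n$.

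## 5. Discussion

The spectral gap controls where the possible outputs lie, but not which prompt is sent to which output. The mean-field equation cannot detect this distinction, since its solution from $\mu_0$ stays antipodally symmetric for every adapter.

Our results concern one tied head and uniform prompts, with $d$ fixed and $n\to\infty$. We do not estimate the size of the constants $\Gamma_i$, so we make no prediction for practical prompt lengths. The cases $A=\beta V$ at low temperature and $\lambda_2=c$ are not treated.

## Appendix A. General results

### A.1. Standard tools

The field $b_\theta[\mu]$ is a quotient of integrals of smooth kernels, with denominator bounded below. It is therefore smooth in $\theta$ and in $\mu\in(C^m)^*$, for any $m$. Along a solution, its space-time derivatives of each order are bounded, uniformly in the initial measure and in bounded weights.

On bounded time intervals, solutions depend continuously in $W_1$ on the initial measure and the weights (Dobrushin, 1979). They are also uniformly Lipschitz in time. Hence, if $\theta_n\to\theta$ and $\tau_n\to\infty$, solutions shifted by $\tau_n$ converge along a subsequence, locally uniformly, to a solution on $\mathbb R$ with weights $\theta$.

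Put $\mathbb G_n=\sqrt n(\mu^n_0-\mu_0)$. We use three results from van der Vaart and Wellner (1996).

- **Entropy** (Theorem 2.7.1). The unit ball of $C^m([0,s]\times\mathbb S)$ has a uniform $\epsilon$-net of log-cardinality $O((1+s)\epsilon^{-d/m})$.
- **Bracketing** (Theorem 2.5.6). A uniformly bounded class $\mathcal G$ with $\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal G,L^2(\mu_0))}\,d\epsilon<\infty$ is Donsker. That is, $\mathbb G_n$ converges in law in $\ell^\infty(\mathcal G)$ to a centered Gaussian process $\mathbb G$ with covariance $\mathrm{Cov}_{\mu_0}$ and bounded, uniformly $L^2$-continuous paths.
- **Representation** (Theorem 1.10.4 and Addendum 1.10.5). Convergence in law to a separable limit can be realized almost surely, by placing copies of the underlying samples on a common probability space.

### A.2. Proof of Lemma 2.2

The measure $\mu_t$ is invariant under all coordinate reflections. Hence $\mathrm{Att}(x)_k=x_kr_k(t,x)$, where $r_k$ is the mean of $y_k\tanh(a_kx_ky_k)/x_k$ under the law proportional to $\prod_l\cosh(a_lx_ly_l)\,\mu_t(dy)$. It follows that
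$$\Phi_{0,t}x=\frac{Dx}{|Dx|},\qquad D=\mathrm{diag}(D_k),\qquad \log D_k=\lambda_k\int_0^tr_k(s,\Phi_{0,s}x)\,ds .$$
It suffices to show that $D_1/D_k\to\infty$ for $k\ge2$. Put $\sigma_k=\langle y_k^2,\mu_t\rangle$. If $D_1\ge D_k$ for all $x$ and $k$, then $\sigma_1\ge1/d$.

In case 2, we have $r_k=0$ for $k\ge2$ and $r_1\ge\sigma_1\tanh a_1/\cosh a_1$, which proves the claim.

In case 1, $r_k=\beta\lambda_k\sigma_k(1+O(\beta^2))$ uniformly. Thus $\log D_k=(1+O(\beta^2))G_k$, where $G_k=\beta\lambda_k^2\int_0^t\sigma_k$. Fix $q\in(\lambda_2^2/\lambda_1^2,1)$ and suppose that
$$\lambda_k^2\sigma_k\le q\lambda_1^2\sigma_1\quad\text{on }[0,t],\text{ for all }k\ge2.\tag{4}$$
For small $\beta$ this gives $D_1/D_k\ge e^{(1-q)G_1/2}$.

If $G_1$ exceeds a constant depending on $q$ and $d$, it follows that $\sigma_1\ge\frac12\ge\sigma_k$. Otherwise $\sigma_k$ equals $\int e^{2G_k}x_k^2/\sum_le^{2G_l}x_l^2\,d\mu_0$ up to a factor $1+O(\beta^2)$, and these integrals are ordered like the $G_k$. In both cases $\sigma_k\le(1+O(\beta^2))\sigma_1$, so (4) is strict at time $t$.

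By continuity, (4) holds for all $t$. Then $\sigma_1\ge1/d$ and $G_1\to\infty$. ∎

### A.3. Cone collapse with outliers

The next lemma adds an error term to the cone argument of Geshkovski et al. (2025) and KHB.

**Lemma A.1.** *Let $\Delta_n\to0$. Suppose that at time $t_n$ a fraction $1-o(1)$ of the adapted tokens satisfy $x_1\ge\gamma_0>0$. Then $\sup_{t\ge t_n+\log n}W_1(\widetilde\mu^n_t,\delta_{u_1})\to0$.*

*Proof.* Let $\varphi(t)$ be the smallest first coordinate among these tokens. Attention weights are $O(1/n)$, so every attention average is within $o(1)$ of their convex hull. For unit vectors with $y_1\ge x_1=\varphi>0$,
$$\langle u_1,\mathsf P_xVy\rangle\ge\lambda_1y_1-\varphi\big(\lambda_1\varphi y_1+\lambda_2(1-\varphi^2)\big)\ge\mathrm{gap}\cdot\varphi(1-\varphi^2).$$
Thus $\dot\varphi\ge\mathrm{gap}\cdot\varphi(1-\varphi^2)-o(1)$ almost everywhere while $\varphi>0$, with an error that is uniform in time. Scalar comparison concludes the proof. ∎

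### A.4. Flows near the connecting orbit

The measure $\frac12(\delta_y+\delta_{Ry})$ keeps its form under the base dynamics. For $k\ge2$,
$$\dot y_k=(\lambda_k-Q(y))y_k,\qquad Q(y)=\lambda_1y_1^2\tanh(a_1y_1^2)+\sum_{l\ge2}\lambda_ly_l^2.\tag{5}$$
If $\lambda_2>c$, one solution is $\gamma=\sin\phi\,u_1+\cos\phi\,u_2$, where
$$\dot\phi=(\lambda_1H-\lambda_2)\sin\phi\cos\phi,\qquad H=\tanh(a_1\sin^2\phi),\qquad\phi(0)=\pi/4 .$$
It runs from $\gamma(-\infty)=u_1$ to $\gamma(+\infty)=u_2$. Put $\pi_r=\frac12(\delta_{\gamma(r)}+\delta_{R\gamma(r)})$.

For a *phase* $t_0\in\mathbb R\cup\{\infty\}$, set $z_t=\gamma(t-t_0)$ and $\bar b_t=b_\theta[\pi_{t-t_0}]$. Call $z_t$ and $Rz_t$ the *centers*. Phase $\infty$ means $z_t=u_1$ and $\pi_{t-t_0}=\mu_*$; it is the only phase used when $\lambda_2<c$. Let $\Lambda_{s,t}$ be the differential at $z_s$ of the flow of $\bar b$.

We choose constants in the following order.

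1. The constants $\kappa>0$, $m$ and $C$ depend only on $\theta$.
2. We take $\delta$ small, and then $\eta$ small in terms of $\delta$.
3. We take $T_0$ such that $W_1(\mu_t,\mu_*)\le\eta/2$ for $t\ge T_0$.

Constants $K$ may depend on all of these, but not on time or phase.

A field $b$ on $[0,T]$ is **tame** if it obeys the space-time $C^m$ bounds of Section A.1 and $\|b_t-\bar b_t\|_{C^1}\le\sqrt\eta$ on $[T_0,T]$. For weights sufficiently near $\theta$, the field of a solution is tame as long as the solution stays within $3\eta$ of $\pi_{t-t_0}$ after time $T_0$.

**Lemma A.2.** *Let $\Psi$ be the flow of a tame field and let $p_t$ be the density of $(\Psi_{0,t})_\#\mu_0$.*

*(a) For $T_0\le s\le t$ and $|x-z_s|\le\delta$,*
$$|\Psi_{s,t}x-z_t|\le Ce^{-\kappa(t-s)}|x-z_s|+C\int_s^te^{-\kappa(t-r)}\|b_r-\bar b_r\|_\infty\,dr,$$
$$\|\Lambda_{s,t}\|\le Ce^{-2\kappa(t-s)},\qquad\|D\Psi_{s,t}(x)-\Lambda_{s,t}\|\le C\delta e^{-\kappa(t-s)}.$$
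*The corresponding bounds hold at the other center.*

*(b) Let $O_t$ be the set of points at distance at least $\delta/2$ from both centers. For $t\ge T_0$ and $0\le s\le t$,*
$$\|p_t\|_{C^1(O_t)}\le Ke^{-\kappa t},\qquad\mu_0(\Psi_{s,t}^{-1}O_t)\le Ke^{-\kappa(t-s)}.$$

*Proof.* As $t-t_0\to-\infty$ and $+\infty$, the field $\bar b_t$ converges smoothly to
$$b_-=\lambda_1\tanh(a_1x_1)\mathsf P_xu_1\qquad\text{and}\qquad b_+=\lambda_2\mathsf P_xu_2,$$
respectively. Their gradients at the limiting centers are $-cI$ and $-\lambda_2I$, which gives the bound on $\Lambda$.

In normal coordinates along $z_t$, the deviation $v$ of a trajectory satisfies
$$\dot v=\nabla\bar b_t(z_t)v+O\big(|v|^2+\|b_t-\bar b_t\|_\infty\big).$$
Its variational equation has coefficient $\nabla\bar b_t(z_t)+O(|v|+\sqrt\eta)$. Variation of constants and Grönwall's lemma give (a).

For (b), note that $\nabla b_-=\lambda_1a_1u_1u_1^\top$ on $\{x_1=0\}$ and that $\nabla b_+=\lambda_2I$ at $-u_2$. After decreasing $\kappa$, we can therefore fix a band around $\{x_1=0\}$ and a cap around $-u_2$ in which fields near $b_-$ and $b_+$, respectively, have divergence at least $2\kappa$ and symmetric gradient at least $-\kappa I$. Call these the repelling zones.

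By (a), a trajectory ending in $O_t$ stays at distance at least $\delta/C$ from the centers throughout $[T_0,t]$. At such distances from the sinks and outside the repelling zone, $b_-$ increases $|x_1|$ and $b_+$ increases $x_2$, at speeds bounded below in terms of $\delta$. For small $\eta$, the field $b$ inherits these properties outside a time interval of length $K$ around $t_0$. So the trajectory spends at most time $K$ outside the repelling zones.

Along such a trajectory,
$$\det D\Psi_{s,t}\ge K^{-1}e^{2\kappa(t-s)},\qquad\|(D\Psi_{s,t})^{-1}\|\le Ke^{\kappa(t-s)}.$$
The first inequality gives the measure bound and $p_t\le Ke^{-2\kappa t}$ on $O_t$. Differentiating $\log p_t=-\int_0^t(\mathrm{div}\,b_s)\circ\Psi_{s,t}^{-1}\,ds$ and using the second gives $|\nabla\log p_t|\le Ke^{\kappa t}$. ∎

The next lemma controls the sampling error at all depths simultaneously, even though the flow depends on the sample.

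**Lemma A.3.** *Let $\mathcal G$ consist of the functions $x\mapsto f(\Psi_{0,t}(\pm x))$, where $\|f\|_{C^m}\le1$, $t\ge0$, and $\Psi$ is the flow of any field that is tame on $[0,t]$, with any phase. If $m$ is large enough, then $\mathcal G$ is Donsker.*

*Proof.* It suffices to treat the sign $+$. For small $\epsilon$, put $s=\kappa^{-1}\log(K/\epsilon^2)$. On $[0,2s]$, flows depend on their fields with Lipschitz constant $K\epsilon^{-C'}$, where $C'$ does not depend on $m$. For large $m$, the entropy bound therefore gives uniform $\epsilon$-nets of log-cardinality $K/\epsilon$, both for the functions with $t\le2s$ and for the maps $\Psi_{0,s}$.

Suppose $t>2s$. From finite nets, choose a map $\Psi'$ within $\delta/8$ of $\Psi_{0,s}$ and a point $z'$ within $\delta/8$ of $z_s$. Consider the sets
$$\{x:|\Psi'x-z'|\le3\delta/4\},\qquad\{x:|\Psi'x-Rz'|\le3\delta/4\}.$$
By Lemma A.2(a), $f\circ\Psi_{0,t}$ oscillates by at most $\epsilon$ on each of them. By Lemma A.2(b), the complement of their union has measure at most $\epsilon^2$.

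Discretize the two approximate values, and use the bounds $\pm1$ on the complement. This gives brackets of $L^2$-size $C\epsilon$. Hence $\log N_{[\,]}(\epsilon)\le K/\epsilon$, and the bracketing theorem applies. ∎

## Appendix B. Evolution of the asymmetry

### B.1. An exact linear equation

Let $\iota$ be either $R$ or $-I$; in the second case take phase $\infty$. Then $\iota$ exchanges the centers. Call $f$ *odd* if $f\circ\iota=-f$, and measure odd distributions in the dual $C^m$ norm. Vector fields carry the $C^1$ norm. We consider equations of the form
$$\langle f,\zeta_t\rangle=F_t(f)+\int_0^t\!\!\int h_s\cdot\nabla(f\circ\Psi_{s,t})\,p'_s\,d\mu_0\,ds,\qquad h_s=L_s\zeta_s+e_s,\tag{6}$$
for odd $f$, under the following hypotheses.

- The flow $\Psi$ and the density $p'$ come from two tame fields with the same phase.
- The field $h_s$ satisfies $h_s(\iota x)=-\iota h_s(x)$.
- The linear operators $L_s$ have norm at most $C$. For $s\ge T_0$ they are within $\delta$ of $\bar L_s:=D_\mu b_\theta[\pi_{s-t_0}]$.

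Two instances are needed.

**The token system.** Let $\nu_t=\widetilde\mu^n_t$, with field $b$ and flow $\Psi$. Suppose that $\Delta$ is small and that $\nu_t$ stays within $3\eta$ of $\pi_{t-t_0}$ after $T_0$. Put $\zeta_t=\frac12(\nu_t-\iota_\#\nu_t)$. The reflected field $b'=\iota b(\iota\,\cdot)$ has flow $\Psi'=\iota\Psi\iota$; let $p'$ be the density it transports from $\mu_0$. For odd $f$,
$$\langle f,\zeta_t\rangle=\langle f,\nu_t\rangle=n^{-1/2}\mathbb G_n(f\circ\Psi_{0,t})+\tfrac12\langle f\circ\Psi_{0,t}-f\circ\Psi'_{0,t},\mu_0\rangle.$$
Differentiating $f\circ\Psi_{s,t}\circ\Psi'_{0,s}$ in $s$ turns this into (6), with
$$F_t(f)=n^{-1/2}\mathbb G_n(f\circ\Psi_{0,t}),\qquad h=\tfrac12(b-b').$$
The field $b'$ corresponds to the weights $\iota(\theta+\Delta)\iota$ and the measure $\iota_\#\nu_s$. We may therefore take $L_s$ to be the average of $D_\mu b$ along the segment joining these data to $(\theta+\Delta,\nu_s)$. For $\iota=R$, the term $e_s$ is the corresponding average of $D_\theta b\cdot\Delta^o$. For $\iota=-I$ we have $e_s=0$, whatever the adapter.

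**The linearized equation.** Let $U_t$ be the solution operator of the continuity equation linearized along $\mu_t$. It commutes with coordinate reflections. For odd $\zeta_0$, the curve $U_t\zeta_0$ satisfies (6) with $\Psi=\Phi$, $p'_s\mu_0=\mu_s$, $e=0$ and $F_t(f)=\langle f\circ\Phi_{0,t},\zeta_0\rangle$.

### B.2. Reduction to finite dimension

Define
$$\xi_t=\int_{T_0}^t\Lambda_{s,t}h_s(z_s)\,ds,\qquad\xi^*_t=\sup_{T_0\le s\le t}|\xi_s|,\qquad\langle f,\mathrm{dip}_t\,\xi\rangle=\nabla f(z_t)\cdot\xi\quad(f\text{ odd}).$$
Thus $\mathrm{dip}_t\,\xi$ is the first-order change of $\pi_{t-t_0}$ when its atoms move to $z_t+\xi$ and $\iota(z_t-\xi)$.

For $\iota=-I$, write $\xi$ in the frame $(u_2,\dots,u_d)$ and put
$$J=\mathrm{diag}(\lambda_2-c,\dots,\lambda_d-c).$$
For $\iota=R$, use the frame $(\cos\phi\,u_1-\sin\phi\,u_2,\ u_3,\dots,u_d)$ and put
$$J_t=\mathrm{diag}\big(j,\ \lambda_3H-Q(z_t),\ \dots,\ \lambda_dH-Q(z_t)\big),$$
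$$j=\mathrm{gap}\,(\cos^2\phi-H\sin^2\phi)+\lambda_1(a_1-a_2)(1-H^2)\sin^2\phi\cos^2\phi .$$
In both cases write $\xi=(\xi^u,\xi^s)$, where $\xi^u$ is the first coordinate.

**Lemma B.1.** *There is $T_1\ge T_0$ with the following property. Put $\rho=\sup_t\|F_t\|+\sup_{s<T_1}\|e_s\|$ and $\bar e=\sup_s\|e_s\|$. Then $\|\zeta_t\|\le K\rho$ for $t\le T_1$, and for $t\ge T_0$,*
$$\|\zeta_t-\mathrm{dip}_t\,\xi_t\|+|\dot\xi_t-J_t\xi_t-e_t(z_t)|\le K\rho+C\delta(\xi^*_t+\bar e).\tag{7}$$

*Proof.* For $s\ge T_0$, take a smooth cutoff $0\le\chi_s\le1$ that equals $1$ within $\delta/2$ of the centers and is supported within $\delta$ of them. Put $\chi_s=0$ for $s<T_0$. Split the spatial integral in (6) into an *inner part*, weighted by $\chi_s$, and an *outer part*, weighted by $1-\chi_s$.

Integration by parts and Lemma A.2(b) give, for any smooth $G$,
$$\Big|\int(1-\chi_s)\,h_s\cdot\nabla G\;p'_s\,d\mu_0\Big|\le Ke^{-\kappa s}\|h_s\|\,\|G\|_{L^1(\mu_0)}.\tag{8}$$
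This bounds the outer part without differentiating the expanding flow.

Near either center, Lemma A.2(a) and the parities of $f$ and $h$ give, for $\|f\|_{C^m}\le1$,
$$h_s\cdot\nabla(f\circ\Psi_{s,t})=\nabla f(z_t)\cdot\Lambda_{s,t}h_s(z_s)+O\big(\delta e^{-\kappa(t-s)}\|h_s\|\big).\tag{9}$$
Moreover, $\int\chi_sp'_s\,d\mu_0\ge1-Ke^{-\kappa s}$. Hence
$$\|\zeta_t-\mathrm{dip}_t\,\xi_t\|\le\rho+K\int_0^te^{-\kappa s}\|h_s\|\,ds+C\delta\sup_{s\le t}\|h_s\|.$$
Choose $T_1$ so that $K\int_{T_1}^\infty e^{-\kappa s}ds\le\delta$. On $[0,T_1]$, Grönwall's lemma in (6) gives $\|\zeta_t\|\le K\rho$. Now use $\|h_s\|\le C\|\zeta_s\|+\|e_s\|$ and absorb the term $C\delta\sup_s\|\zeta_s\|$. This bounds the first term of (7).

We also have $\dot\xi=\nabla\bar b_t(z_t)\xi+h_t(z_t)$. So it remains to check that $\nabla\bar b_t(z_t)\xi+(\bar L_t\,\mathrm{dip}_t\,\xi)(z_t)=J_t\xi$. The left side is the linearized velocity of the first atom in a two-atom system. For atoms $\bar y\pm\hat y$ with masses $\frac12\pm M$,
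$$\mathrm{Att}(x)=\bar y+\tanh\big(\langle Ax,\hat y\rangle+\operatorname{artanh}2M\big)\,\hat y.\tag{10}$$
Take $M=0$. For $\iota=-I$ we have $\bar y=\xi$ and $\hat y=u_1$, which gives $(V-c)\xi$.

For $\iota=R$, write $\xi^u=\psi$. Then $\bar y=\cos\phi\,(u_2+\psi u_1)$ and $\hat y=\sin\phi\,(u_1-\psi u_2)+\xi^s$. To first order, at $x=z_t+\xi$,
$$\mathrm{Att}_1=H\sin\phi+\psi\cos\phi\,\big[1+(a_1-a_2)(1-H^2)\sin^2\phi\big],\qquad \mathrm{Att}_2=\cos\phi-\psi H\sin\phi,$$
and the remaining coordinates are $H\xi^s$. The angular velocity $\lambda_1\mathrm{Att}_1\cos(\phi+\psi)-\lambda_2\mathrm{Att}_2\sin(\phi+\psi)$ has linear term $j\psi$. The velocity along $u_k$, $k\ge3$, is $(\lambda_kH-Q)\xi_k$. ∎

For $\iota=R$, the entries of $J_t$ tend to $(\lambda_k-\lambda_1)\tanh a_1<0$, $k\ge2$, as $t-t_0\to-\infty$. They tend to $(\mathrm{gap},-\lambda_2,\dots,-\lambda_2)$ as $t-t_0\to+\infty$. Fix $r_0$, depending only on $\theta$, such that each entry is within a factor $2$ of its limit for $|t-t_0|\ge r_0$, and $\cos\phi(r_0)\ge\frac12$.

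Up to time $t_0+r_0$, the propagator of $J$ decays exponentially, with constants depending only on $\theta$. Variation of constants in (7) therefore gives
$$\xi_t^*+\|\zeta_t\|+\|h_t\|\le K(\rho+\bar e)\qquad(\iota=R,\ t\le t_0+r_0).\tag{11}$$
For phase $\infty$, this holds on the whole interval of tameness.

**Lemma B.2.** *Fix $\alpha\ge0$ and $\omega>0$, and let $\delta$ be small in terms of $\omega$. On $[t_1,t_2]$, let $J_t$ be diagonal, with first entry at least $\alpha+\omega$ and other entries at most $\alpha-\omega$. Suppose that*
$$|\dot\xi-J_t\xi|\le\rho'+C\delta\xi^*_t,\qquad|\xi^s_{t_1}|\le\rho',$$
*where the supremum $\xi^*$ now starts at $t_1$. There is $C_0$, independent of $\delta$ and $\rho'$, such that the following holds. If $\xi^*_T>C_0\rho'e^{\alpha(T-t_1)}$, then on $[T,t_2]$ the coordinate $\xi^u$ keeps its sign, and*
$$|\xi_t^u|\ge e^{(\alpha+\omega/2)(t-T)}|\xi^u_T|,\qquad|\xi^s_t|\le\tfrac14|\xi_t^u|,\qquad\xi_t^*\le2|\xi_t^u|.$$

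*Proof.* Take $t_1=0$. Let $N_t$ and $N'_t$ be the running suprema of $e^{-\alpha t}|\xi^u_t|$ and $e^{-\alpha t}|\xi_t^s|$. Variation of constants gives
$$N'_t\le\rho'+\omega^{-1}\big(\rho'+C\delta(N_t+N'_t)\big),$$
so $N'_t\le C(\rho'+\delta N_t)$. The hypothesis therefore forces $N_T>C_1\rho'$, where $C_1$ is as large as we wish if $C_0$ is large.

Whenever $e^{-\alpha t}|\xi^u_t|=N_t>C_1\rho'$, the error in the differential inequality is at most $\frac\omega2|\xi_t^u|$. At such a time, $\frac d{dt}\log|\xi_t^u|\ge\alpha+\omega/2$. This state therefore persists, and it occurs at some time $t\le T$. All the claims follow. ∎

We then say that $\xi$ has *escaped*. In our applications $\rho'\ge K\rho+C\delta(\bar e+\sup_{t\le t_1}|\xi_t|)$. By (7), after escape $\|\zeta_t-\mathrm{dip}_t\,\xi_t\|$ is an arbitrarily small multiple of $|\xi^u_t|$, provided $C_0$ is large and $\delta$ is small.

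### B.3. The two relevant fluctuations

Assume $\lambda_2>c$, and fix $\alpha$ with $\max(0,\lambda_3-c)<\alpha<\lambda_2-c$. Let $g$ be a smooth odd function of $x_1$ that equals $\frac12$ for $x_1\ge\frac12$. Define
$$w_T(x)=\langle g,U_T\delta_x\rangle,\qquad v_T(x)=\langle y_2,U_T\delta_x\rangle .$$
By symmetry, $w_T$ is odd in $x_1$, $v_T$ is odd in $x_2$, and each is even in the other coordinates. So they have mean zero, and $w_T\perp v_{T'}$ for all $T,T'$.

**Lemma B.3.**

*(a) The functions $w_T$ converge in $L^2(\mu_0)$ to a function $w$ such that $w-\frac12\mathrm{sign}(x_1)$ is continuous. In particular, $w\ne0$.*

*(b) We have $e^{-\alpha T}\|v_T\|_{L^2}\to\infty$.*

*Proof.* (a) Use the linearized equation with $\iota=R$ and $\zeta_0=\frac12(\delta_x-\delta_{Rx})$. By (11), the resulting fields $h_s^x$ are bounded uniformly in $s$ and $x$. For each $s$ they depend continuously on $x$. The inner part vanishes for the test function $g$, so
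$$w_T(x)=g(\Phi_{0,T}x)-\int_0^T\!\!\int(g\circ\Phi_{s,T})\,\mathrm{div}\big((1-\chi_s)p_sh^x_s\big)\,d\mu_0\,ds .$$
The integrand is bounded by $Ke^{-\kappa s}$, and $g\circ\Phi_{s,T}\to\frac12\mathrm{sign}(x_1)$ by Lemma 2.2. Dominated convergence gives both the limit and the continuity of the integral term.

(b) Take $\iota=-I$ and $\zeta_0=0$. Add to the linearized equation the forcing $e_s(x)=\mathsf P_xu_2$ for $s\in[T_1,T_1+1]$. Then $\rho=0$. At $t_1=T_1+1$, inequality (7) gives $\xi^u\ge1-C\delta$, $|\xi^s|\le C\delta$ and $\xi^*\le C$. Lemma B.2, with $\rho'=C\delta$ and $T=t_1$, yields $e^{-\alpha t}\langle x_2,\zeta_t\rangle\to\infty$.

The distribution $\zeta_{t_1}$ has a continuous density. On such densities the unforced equation is a transport equation plus a bounded operator, so it can be solved backwards to time $0$. Hence there is a continuous $\varphi$ with $\zeta_t=U_t(\varphi\mu_0)$ for $t\ge t_1$. Finally,
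$$\langle x_2,\zeta_t\rangle=\int v_t\varphi\,d\mu_0\le\|v_t\|_{L^2}\|\varphi\|_{L^2},$$
which proves (b). ∎

## Appendix C. Proofs of results in Section 4

### C.1. The linear form

Differentiate (10) along the orbit $\gamma$. A mass imbalance $M$ adds $Mq_0$ to the angular velocity of the first atom, and the adapter component $\Delta^o$ adds $q_\Delta$, where
$$\begin{aligned}q_0&=2\lambda_1(1-H^2)\sin\phi\cos\phi,\\ q_\Delta&=\Delta V_{12}\cos^2\phi-\Delta V_{21}H\sin^2\phi+\Delta A_{12}\,\lambda_1(1-H^2)\sin^2\phi\cos^2\phi .\end{aligned}\tag{12}$$
The weight $\mathcal E(r)=\exp(-\int_0^rj)$ decays exponentially at both ends of $\mathbb R$. Define
$$\Gamma(\Delta)=\frac{\int_{\mathbb R}\mathcal Eq_\Delta\,dr}{\|w\|_{L^2}\int_{\mathbb R}\mathcal Eq_0\,dr},\qquad Z_n=\frac{\mathbb G_n(w)}{\|w\|_{L^2}}.\tag{13}$$
The signs in (12) show that $\Gamma_1,\Gamma_2,\Gamma_3>0$.

### C.2. Proof of Theorem 4.1

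It suffices to treat $\nu_t=\widetilde\mu_t^n$, since the base model is the case $\Delta_n=0$. Put $\rho_n=n^{-1/2}+\|\Delta_n^o\|$. Passing to a subsequence, assume that $n^{-1/2}/\rho_n\to\hat a$ and $\Delta^o_n/\rho_n\to B$. By (1), $\hat a+|\Gamma(B)|>0$.

By Lemma A.3 and the representation theorem, we may assume that almost surely $\mathbb G_n\to\mathbb G$ uniformly on $\mathcal G$, and also at each of the functions $w$, $w_T$, $v_T$ with $T\in\mathbb N$. By Lemma B.3, there is a deterministic unbounded set $\mathcal T\subset\mathbb N$ along which, almost surely,
$$\mathbb G(w_T)\to\mathbb G(w),\qquad e^{-\alpha T}|\mathbb G(v_T)|\to\infty .\tag{14}$$
Put $Z=\mathbb G(w)/\|w\|_{L^2}$ and fix an outcome. Constants $K$ may now depend on it. As long as the field is tame, $\|F_t\|\le Kn^{-1/2}$ and
$$\|\nu_t-(\Psi_{0,t})_\#\mu_0\|_{(C^m)^*}\le Kn^{-1/2}.\tag{15}$$

**Step 1: bounded depth.** Fix $T\in\mathcal T$ and take $\iota=-I$. Compare equation (6) for $\sqrt n\,\zeta_t$ with the linearized equation started from the odd part of $\mathbb G_n$.

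On $[0,T]$ we have $\nu_t\to\mu_t$, so the difference of the two integral kernels tends to zero in operator norm. The forcings are $\mathbb G_n(f\circ\Psi_{0,t})$ and $\mathbb G_n(f\circ\Phi_{0,t})$. Their difference tends to zero uniformly, because $\mathbb G$ is uniformly continuous. Grönwall's lemma gives
$$\sqrt n\,\langle g,\nu_T\rangle\to\mathbb G(w_T),\qquad\sqrt n\,\langle x_2,\nu_T\rangle\to\mathbb G(v_T).\tag{16}$$

**Step 2: leaving the antipodal state.** Let $\tau$ be the first time after $T_0$ at which $W_1(\nu_t,\mu_*)\ge\eta$. Then $\tau\to\infty$, and the field is tame on $[0,\tau]$ with phase $\infty$.

Apply Lemma B.2 with $\iota=-I$, $t_1=T_0$ and $\rho'=Kn^{-1/2}$. By (7), (14) and (16), for every large $T\in\mathcal T$, escape has occurred by time $T$ for all large $n$. Hence, on $[T,\tau]$:

- $\langle x_2,\nu_t\rangle$ has the sign of $\mathbb G(v_T)$;
- $|\langle x_2,\nu_t\rangle|\ge n^{-1/2}e^{\alpha(t-T)}$;
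- $|\langle x_k,\nu_t\rangle|\le|\langle x_2,\nu_t\rangle|$ for $k\ge3$.

In particular, $\tau\le\alpha^{-1}\log n$ for large $n$.

The first property also shows that $\mathrm{sign}\,\mathbb G(v_T)$ is eventually constant along $\mathcal T$. Call its value $S$. It does not depend on the adapters. It is a uniform sign by the symmetry of $\mathbb G$, and it is independent of $Z$ because $w\perp v_T$ for all $T$. Define $S_n$ as the sign of $\langle x_2,\nu_\tau\rangle$ for the base model, with value $1$ when this is undefined. Then $S_n=S$ for large $n$.

Consider a subsequential limit of $\nu_{\tau+t}$, for $t\le0$. It is $R$-invariant, by (11). It has at most two atoms: apply Lemma A.2(b) at time $\tau/2$, then Lemma A.2(a) and (15). So it equals $\frac12(\delta_{y(t)}+\delta_{Ry(t)})$, where $|y(t)-u_1|\le\eta$, with equality at $t=0$.

We know that $|y_k|\le|y_2|$ for $k\ge3$, so $y_2(0)\ne0$. By (5), $y_k/y_2$ is proportional to $e^{(\lambda_k-\lambda_2)t}$. Boundedness as $t\to-\infty$ forces $y_k=0$. Thus, if $S=1$, the curve $y$ is a time translate of $\gamma$.

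Negating the prompt negates all tokens at all depths, and it negates $Z$ and $S$. It therefore suffices to treat $S=1$. Define $t_0$ by $|\gamma(\tau-t_0)-u_1|=\eta$. Then
$$\nu_{t_0+r}\to\pi_r\quad\text{locally uniformly in }r\in\mathbb R.\tag{17}$$
On $[T_0,\tau]$ we have $W_1(\nu_t,\pi_{t-t_0})\le2\eta$. Let $\tau'$ be the first later time at which this distance reaches $3\eta$. The field is tame on $[0,\tau']$ with phase $t_0$, and $\tau'-t_0\to\infty$.

**Step 3: the merger.** From now on take $\iota=R$ and phase $t_0$. By (11), we have $\xi^*_t+\|h_t\|\le K\rho_n$ for $t\le t_0+r_0$. For any fixed $r$, inequality (7) and Grönwall's lemma extend this to $t\le t_0+r$, with a constant $K_r$.

Put $M=n^{-1/2}\mathbb G(w)$. We claim that, for fixed $r$, fixed smooth odd $f$, and $t=t_0+r$,
$$\langle f,\zeta_t\rangle=2Mf(z_t)+\nabla f(z_t)\cdot\xi_t+o(\rho_n).\tag{18}$$

Consider first the inner part of (6) at time $s$. By (9), it differs from $\nabla f(z_t)\cdot\Lambda_{s,t}h_s(z_s)$ by at most $K_r\rho_ne^{-\kappa(t-s)}$. For fixed $t-s$ this difference is $o(\rho_n)$, by (15) and (17). By dominated convergence, the inner parts integrate to $\nabla f(z_t)\cdot\xi_t+o(\rho_n)$.

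Next fix a large $T\in\mathcal T$. By (8), the outer parts with $s\ge T$ contribute at most $K_r\rho_ne^{-\kappa T}$.

There remain $F_t(f)$ and the outer parts with $s\le T$. We compare their sum with $2f(z_t)\langle g,\zeta_T\rangle$, whose expansion (6) has no inner part. The difference is governed by the functions
$$G_s=f\circ\Psi_{s,t}-2f(z_t)\,g\circ\Psi_{s,T}.$$
By Lemma A.2(a) and (17), the images under $\Psi_{T,t}$ of the $\delta$-balls around the two centers converge to $\gamma(r)$ and $R\gamma(r)$. Hence $G_s\to0$ uniformly outside $\Psi_{s,T}^{-1}O_T$, a set of measure at most $Ke^{-\kappa(T-s)}$.

By (8), the outer parts therefore differ by at most $K\rho_n(Te^{-\kappa T}+o(1))$. The forcings differ by $n^{-1/2}\mathbb G_n(G_0)$. Up to a fixed scalar, $G_0$ is a difference of two elements of $\mathcal G$, and $\limsup_n\|G_0\|_{L^2}^2\le Ke^{-\kappa T}$. So $\limsup_n|\mathbb G_n(G_0)|\to0$ as $T\to\infty$.

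Now use (16), and let $T\to\infty$ along $\mathcal T$. This proves (18).

The first term in (18) is the distribution produced by masses $\frac12\pm M$. Insert (18) into
$$\dot\xi=\nabla\bar b_t(z_t)\xi+(L_t\zeta_t+e_t)(z_t),$$
and note that $L_t-\bar L_t\to0$ by (17). The functions $r\mapsto\xi^u_{t_0+r}/\rho_n$ are locally equi-Lipschitz. By (12) and dominated convergence, each of their limits solves
$$\psi'=j\psi+\hat a\,\mathbb G(w)\,q_0+q_B .$$
By (11), $\psi$ is bounded as $r\to-\infty$. This determines it uniquely:
$$\mathcal E(r)\psi(r)=\int_{-\infty}^r\mathcal E\,\big(\hat a\,\mathbb G(w)\,q_0+q_B\big).$$
As $r\to+\infty$, the right side tends to a positive multiple of $\hat aZ+\Gamma(B)$, which is almost surely nonzero. Thus $\psi(r)\to Y\cdot\infty$, where $Y=\mathrm{sign}(\hat aZ+\Gamma(B))$. Note that $Y=\widetilde Y_n$ for large $n$.

**Step 4: the final cluster.** Apply Lemma B.2 with exponent $0$ in place of $\alpha$, and with
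$$\omega=\tfrac12\min(\mathrm{gap},\lambda_2),\qquad t_1=t_0+r_0,\qquad\rho'=K\rho_n.$$
Since $|\psi(r)|\to\infty$, escape occurs within bounded time after $t_0$. From then until $\tau'$, the mean $\langle x_1,\nu_t\rangle$ has sign $Y$ and is comparable to $\xi^u_t$. The latter grows at rate at least $\omega/2$ from size at least $n^{-1/2}$. Therefore $\tau'\le(\alpha^{-1}+2\omega^{-1})\log n$ for large $n$.

Consider a subsequential limit of $\nu_{\tau'+t}$, for $t\le0$. At time $(t_0+\tau')/2$ both centers tend to $u_2$. By Lemma A.2 and (15), all but $o(1)$ of the mass is then carried by one contracting ball. So the limit is a single atom $\delta_{y(t)}$, where $\dot y=\mathsf P_yVy$ and $|y(t)-u_2|\le3\eta$, with equality at $t=0$.

Again $y_k/y_2$ is proportional to $e^{(\lambda_k-\lambda_2)t}$, so $y_k=0$ for $k\ge3$. Hence $Yy_1(0)$ is a positive constant. Lemma A.1, applied to the negated tokens if $Y=-1$, now gives (2) with $\ell=\alpha^{-1}+2\omega^{-1}+1$.

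Finally, $W_1(\delta_{u_1},\delta_{-u_1})=2$, so $\mathbb P(\mathcal F_n>1)=\mathbb P(Y_n\ne\widetilde Y_n)+o(1)$. Apart from ties, the two signs differ exactly when $|Z_n|<\sqrt n|\Gamma(\Delta_n)|$ and $Z_nS_n\Gamma(\Delta_n)<0$. The convergence of $(Z_n,S_n)$ gives (3). ∎

### C.3. Proof of Corollary 4.2

Otherwise there would be $\varepsilon_i\to0$ and increasing integers $n_i\ge\varepsilon_i^{-4}$ along which the probability stays away from $\frac12$. This contradicts (3). ∎

## Appendix D. Proofs of results in Section 3

### D.1. Proof of Proposition 3.1

Case (a) is Lemma A.1 with $t_n=0$, applied to both models. Case (c) is Theorem 4.1 with $\Gamma(\Delta_n)=0$.

For (b), use the almost sure representation on $\mathcal G$, and suppose that the exit time $\tau$ of Step 2 is finite along a subsequence. As in that step, (11), (15) and Lemma A.2 give a solution of (5) with $|y(t)-u_1|\le\eta$ for $t\le0$, and equality at $t=0$. For small $\eta$, every coefficient $\lambda_k-Q(y)$ is bounded above by a negative constant. Boundedness in the past forces $y=u_1$, a contradiction. So both models stay within $\eta$ of $\mu_*$ after $T_0$, with probability tending to one. Since $\eta$ can be arbitrarily small, (b) follows.

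For (d), choose rotations $O_n\to I$ that send $u_1$ to the leading eigenvector of $V+\Delta V_n$. The weights $O_n^\top(\theta+\Delta_n)O_n$ commute with $R$ and tend to $\theta$. The rotated prompt is again uniform. By Theorem 4.1, the adapted model selects the sign of $\mathbb G_n(w\circ O_n^\top)$. We have
$$\mathbb E\big|\mathbb G_n(w\circ O_n^\top)-\mathbb G_n(w)\big|^2=\|w\circ O_n^\top-w\|_{L^2}^2\to0,$$
and $\mathbb G_n(w)$ has a nondegenerate Gaussian limit. So the two signs agree with probability tending to one. ∎

### D.2. Proof of Proposition 3.2

By rotation equivariance and Theorem 4.1, the two outputs are asymptotically $\mathrm{sign}(\mathbb G_n(w))\,u_1$ and $\mathrm{sign}(\mathbb G_n(w\circ O^\top))\,Ou_1$. By the central limit theorem, the signs differ with limiting probability $\vartheta/\pi$, where $\vartheta$ is the angle between $w$ and $w\circ O^\top$ in $L^2(\mu_0)$.

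The set on which $x_1$ and $(O^\top x)_1$ have opposite signs has measure $\varepsilon/\pi$. For small $\varepsilon$, Lemma B.3(a) gives $|w-w\circ O^\top|\ge\frac12$ on this set. Therefore
$$\vartheta\ge\frac{\|w-w\circ O^\top\|_{L^2}}{\|w\|_{L^2}}\ge\frac{\sqrt{\varepsilon/\pi}}{2\|w\|_{L^2}},$$
which proves the claim. ∎
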